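\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dP}{\Delta P}
\newcommand{\Bin}{\mathrm{Bin}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp Guarantees against Deviations from Straightforward Bidding in Clock Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a bidder with a concave valuation in a clock auction for $m$ identical items with a constant price increment. Zeroual, Akian, Bechler, Chardy and Gaubert computed the optimal (Bellman) strategy against straightforward competitors. They stated that, when demand is Markovian and stochastically monotone, its expected gain cannot fall if the competitors jointly bid less. An example with three items shows that it can fall to an arbitrarily small fraction. We then determine what any strategy can guarantee against such deviations. Under their hypotheses, the worst-case fraction of the Bellman value is exactly $1/H_m$, where $H_m$ is the harmonic number. In each of their two probabilistic models, the worst case over all parameters, including $m$, is exactly $1/(2e)$. In these models, straightforward bidding with a quantity cap secures $1/(2e)$ of the value of a perfectly informed bidder. The Bellman strategy has no better worst-case ratio to that value, even when nobody deviates.
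\end{abstract}
\maketitle

\section{Introduction}
\subsection{Context}
Clock auctions are a standard way of selling radio spectrum. In the format used for the French 5G auction, the items are identical and their unit price rises by steps. Bidders announce quantities, which they may never increase, until the total fits within the supply. The simplest behavior is \emph{Straightforward Bidding} (SB), in which one asks for the best quantity at the current price~\cite{milgrom}. A bidder who wants several items can usually do better by asking for less in order to stop the clock early, a practice known as demand reduction~\cite{acprw}.

Zeroual, Akian, Bechler, Chardy and Gaubert~\cite{zeroual} computed the best response to SB competitors with random valuations, which they call the Bellman strategy. They raise two questions about it. The first is robustness, since competitors have the same reason as the bidder to reduce their demand. Theorem~27 of~\cite{zeroual} states that such reductions cannot lower the expected gain of the Bellman strategy, provided that the SB demand is a stochastically monotone Markov chain. The second is the cost of not knowing the valuations. In two probabilistic models, called uniform and exponential, their simulations give the Bellman strategy $91\%$ to $95\%$ of the value of a perfectly informed bidder. They leave explicit lower bounds as an open problem.

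A comparison with a perfectly informed player is called a prophet inequality. The classical one has constant $1/2$ and requires independent rewards~\cite{ks}. Hill~\cite{hill} treated averages of independent variables. Immorlica, Singla and Waggoner~\cite{isw} observed that increasing the rewards can hurt a stopping rule. They showed that a suitable threshold keeps the constant $1/2$ when the increases do not depend on future rewards. These results do not cover the auction: competitors know their own future demand, and the bidder must name a quantity before seeing what is available and cannot raise it later. Approximation bounds for clock auctions such as~\cite{tight} concern the designer's objective. We know of no earlier bound on what a bidder can guarantee in the models of~\cite{zeroual}.

We borrow several tools. Under a monotone hazard rate, a single posted price collects $1/e$ of the expected value~\cite{bm,dry}. Without such a hypothesis, a single price loses a logarithmic factor, see e.g.~\cite{ghw}. Babaioff, Blumrosen and Roth~\cite{bbr} used a hazard rate condition to guess a random supply, for the purpose of maximizing welfare. We also use the log-concavity of normalized moments, due to Borell~\cite{borell} and to Fradelizi, Gu\'edon and Pajor~\cite{fgp}.

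\subsection{Contribution}
Let $U$ and $V$ be the values of a perfectly informed player and of the Bellman strategy against SB. Let $W$ be the largest expected gain that a strategy guarantees against all joint deviations of the competitors below SB. Then $W\le V\le U$, and Theorem~27 of~\cite{zeroual} would imply $W=V$.

We first give a counterexample to that theorem, with one competitor and three items (Proposition~\ref{counter}). We then show that no other strategy restores it: under its hypotheses, the worst case of $W/V$ is exactly $1/H_m$, where $H_m=\sum_{k\le m}1/k$ (Theorem~\ref{harmonic}).

Our main result concerns the uniform and exponential models, with a concave valuation for the bidder and a constant price increment. In each model,
\[
\inf \frac WU=\inf\frac VU=\inf\frac WV=\frac1{2e},
\]
where the infima are over all parameters, including $m$ (Corollary~\ref{main}). The lower bound is achieved by playing SB under a fixed quantity cap. It also holds whenever the competitors' marginal values are i.i.d.\ with a concave distribution function. The matching examples have two competitors and $m\to\infty$. One of them shows that the Bellman strategy has no positive robustness ratio in either model (Theorem~\ref{tightW}). In these examples, the factor $e$ is the usual cost of guessing a quantity. The factor $2$ arises because two consecutive rounds call for a small bid followed by a large one, which the rules forbid.

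Section~\ref{auction} sets up the auction and Section~\ref{bellman} gives the counterexample. Section~\ref{guarantees} proves the guarantees, the main one under a log-concavity assumption that is checked in Section~\ref{models}. Section~\ref{examples} constructs the extremal examples. Two lemmas are proved in the Appendix.

\section{The auction}\label{auction}
\subsection{Auction mechanism}
We use the model of~\cite{zeroual}. There are $m$ items and $n\ge2$ bidders. One of them is the \emph{player}, and the others are aggregated into the \emph{opponent}. At round $t\ge0$ the price is $p_t=p_0+t\dP$, with $p_0\ge0$ and $\dP>0$. The player bids $k_t\in\{0,\dots,m\}$ and, simultaneously, the opponent bids $\xi_t\in\{0,\dots,N\}$, where $N=(n-1)m$. The bids are then disclosed. Both sequences must be non-increasing, which is the \emph{eligibility rule}. The auction ends at the first round $\tau$ with $k_\tau+\xi_\tau\le m$, and the player gains $v(k_\tau)-k_\tau p_\tau$. As in the optimization problem of~\cite{zeroual}, there is no budget constraint.

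The player's valuation is $v(k)=a_1+\dots+a_k$ with $a_1\ge\dots\ge a_m\ge0$. The opponent has random marginal values, or \emph{slopes}, $Z_1\ge\dots\ge Z_N\ge0$. They are drawn once, before the auction, and the player knows only their law.

\subsection{Straightforward bidding and reductions}
The SB demands of the player and of the opponent, and the \emph{residual supply}, are
\[
D(p)=\#\{j:a_j>p\},\qquad \delta(p)=\#\{j:Z_j>p\},\qquad S(p)=(m-\delta(p))^+.
\]
We write $S_t=S(p_t)$, and denote by $\sigma$ the opponent's SB strategy $\xi_t=\delta(p_t)$. A strategy of the player may depend on past bids and may be randomized. A strategy of the opponent may also depend on the slopes. The player's expected gain under strategies $s$ and $\xi$ is $G(s,\xi)$.

\begin{definition}
A strategy of the opponent is a \emph{reduction} if $\xi_t\le\delta(p_t)$ at every round. The \emph{truncation} is the reduction $\xi^*_t=\min(m,\delta(p_t))=m-S_t$.
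\end{definition}

Reductions are the deviations allowed in~\cite[Theorem~27]{zeroual}. Under the truncation, the opponent merely refrains from asking for more items than exist. This leaves the gain of every fixed sequence of bids unchanged. It affects only what the player observes.

\subsection{Three values}
For an integer $k\ge0$, let $g_t(k)=\sum_{j\le\min(k,m)}(a_j-p_t)^+$. This is the best gain from at most $k$ items at round $t$.

\begin{definition}
The perfectly informed, Bellman and guaranteed values are
\[
U=\E\max_t g_t(S_t),\qquad V=\sup_sG(s,\sigma),\qquad W=\sup_s\ \inf_{\xi\text{ reduction}}G(s,\xi).
\]
\end{definition}

Since $\sigma$ is a reduction, and no outcome of round $t$ against $\sigma$ is worth more than $g_t(S_t)$, we have $W\le V\le U$.

\section{Bellman strategy}\label{bellman}
The hypotheses of~\cite{zeroual} are the following.

\begin{assumption}[MP and SM]\label{mpsm}
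The sequence $(\delta(p_t))_t$ is a Markov chain, and its transition laws are stochastically non-decreasing in the current state.
\end{assumption}

The \emph{Bellman strategy} $\beta$ is the dynamic programming solution of the problem defining $V$, which is Problem~(1) of~\cite{zeroual}. It takes the opponent's last bid as the state of the chain and makes the least optimal bid. Theorem~27 of~\cite{zeroual} asserts that $G(\beta,\xi)\ge V$ for every reduction $\xi$. Theorem~26 there is the special case in which the opponent uses its own Bellman strategy.

\begin{proposition}\label{counter}
For every $\varepsilon\in(0,1)$ there is an instance with $n=2$ and $m=3$, satisfying Assumption~\ref{mpsm}, in which $V=1+2\varepsilon$ and $G(\beta,\xi)=3\varepsilon$ for a reduction $\xi$. If the opponent uses its own Bellman strategy, computed against an SB-player of valuation $v$, then $\beta$ gains $6\varepsilon$.
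\end{proposition}

\begin{proof}
Let $p_t=1+t$ and $v(k)=3k$. The player gains $2$ per item at round $0$, $1$ per item at round $1$, and nothing later. The opponent has two types:
\[
\begin{array}{c|c|c|c}
\text{type}&\text{probability}&\text{slopes}&(\delta(p_0),\delta(p_1))\\\hline
\mathrm A&1-\varepsilon&(10,\,10,\,3/2)&(3,2)\\
\mathrm B&\varepsilon&(3/2,\,3/2,\,0)&(2,0)
\end{array}
\]
The first transition sends $3$ to $2$ and every other state to $0$. Each later transition is the identity or the zero map. Hence Assumption~\ref{mpsm} holds.

Against SB, any positive first bid, followed by optimal play, yields $1$ against A. Against B, the first bids $1,2,3$ yield $2,2,3$ respectively. So $\beta$ starts with $3$, bids $3$ again on seeing $2$, and $V=1+2\varepsilon$. Against $\xi_t=\min(2,\delta(p_t))$, the player always sees $2$. It then gains $0$ against A and $3$ against B.

An SB-player of valuation $v$ bids $3,3,0$. Against it, the best outcome for A is two items at round $2$, so the least optimal bid of A is $2$ throughout. Type B can gain nothing and bids $0$ at once. Facing these bids, $\beta$ gains $0$ against A and $6$ against B.
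\end{proof}

\begin{remark}
The induction in~\cite{zeroual} evaluates the value function at the opponent's reduced bid. This restarts the Markov chain from that bid, as if it were the true demand. But the valuation is drawn once, and type A does not become type B by bidding $2$.
\end{remark}

\section{Guarantees}\label{guarantees}
\subsection{Capped strategies}
For real $x\ge0$, let
\[
w_t(x)=\int_{p_t}^{p_{t+1}}\min(x,D(p))\,dp .
\]
This function is concave and non-decreasing, vanishes at $0$, and is constant for $x\ge m$. It is identically zero for large $t$. For integer $k$ we have $g_t(k)=\sum_{i\ge t}w_i(k)$. Since $S_t$ is non-decreasing, $g_t(S_t)\le\sum_iw_i(S_i)$, and so
\begin{equation}\label{omega}
U\le\Omega:=\sum_t\E\,w_t(S_t).
\end{equation}
The benchmark $\Omega$ is the gain of a player who could buy each item at the first price at which the opponent releases it, as in the clinching auction of~\cite{ausubel}.

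\begin{definition}
For $1\le k\le m$, \emph{SB with cap $k$} is the strategy that bids $\min(k,D(p_t))$ at round $t$.
\end{definition}

\begin{proposition}\label{cap}
Against every reduction, SB with cap $k$ has expected gain at least
\[
J(k):=\sum_tw_t(k)\,\Prob(S_t\ge k).
\]
In particular, $W\ge J^*:=\max_{1\le k\le m}J(k)$.
\end{proposition}

\begin{proof}
Let $\theta$ be the first round with $S_\theta\ge k$. Against a reduction, the auction ends at some round $\tau\le\theta$. The gain is $g_\tau(k)\ge g_\theta(k)=\sum_tw_t(k)\one(S_t\ge k)$.
\end{proof}

\subsection{General case}
\begin{theorem}\label{harmonic}
For every law of the slopes, $W\ge U/H_m$. For every $m$, there is an instance with $n=3$, satisfying Assumption~\ref{mpsm}, in which $V=U=H_m$ and $W=1$.
\end{theorem}

Thus Assumption~\ref{mpsm} does not improve the worst case of $W/V$ at all. The proof adapts the classical harmonic sum argument for a single price.

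\begin{proof}
By concavity, $w_t(k)/k\ge w_t(k)-w_t(k-1)$. Hence
\[
H_mJ^*\ge\sum_{k=1}^m\frac{J(k)}k\ge\sum_t\sum_{k=1}^m\big(w_t(k)-w_t(k-1)\big)\Prob(S_t\ge k)=\Omega\ge U .
\]

For the example, let $p_t=1+t$ and $v(k)=3k$. Let $K\in\{1,\dots,m\}$ satisfy $\Prob(K\ge k)=1/k$ for $1\le k\le m$. One competitor has $m$ slopes equal to $3/2$. The other has $m-K$ slopes equal to $10$ and $K$ equal to $0$. Then $\delta(p_0)=2m-K$ and $\delta(p_1)=m-K$. Each transition is $\delta\mapsto(\delta-m)^+$, the identity or the zero map, so Assumption~\ref{mpsm} holds.

Only round $1$ can give a positive gain, and $S_1=K$. Against SB, the player bids $m$, learns $K$ and then bids $K$. Thus $V=U=\E K=H_m$. Against $\xi^*$, the first observed bid is always $m$, so the player's bid at round $1$ is independent of $K$. A bid $k\ge1$ yields $k\,\Prob(K\ge k)=1$. Hence $W\le1$, with equality by the first part.
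\end{proof}

\subsection{Log-concave case}
A non-increasing sequence $h\ge0$ is \emph{log-concave} if $h(k)^2\ge h(k-1)h(k+1)$ for $k\ge2$. The next assumption removes the dependence on $m$.

\begin{assumption}[Log-concavity (LC)]\label{lc}
We have $S(p)=\min(m,\tilde S(p))$ for a non-decreasing process $(\tilde S(p))_{p\ge0}$ with values in $\{0,1,\dots\}$ and finite mean $\mu(p)$. With $Q(p,k)=\Prob(\tilde S(p)\ge k)$ for $k\ge1$:
\begin{enumerate}
\item[(i)] $Q(p,k)/Q(p,1)$ is non-decreasing in $p$ wherever $Q(p,1)>0$;
\item[(ii)] for all $0\le b'\le b$ and $\alpha,\alpha'\ge0$, the sequence
\[
k\mapsto\alpha'\int_{b'}^bQ(p,k)\,dp+\alpha\,Q(b,k)
\]
is log-concave;
\item[(iii)] $\mu$ is log-concave.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{upper}
Under LC, $J^*\ge\Omega/(2e)$. Hence SB with a suitable cap gains at least $U/(2e)$ in expectation against every reduction.
\end{theorem}

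We rely on a discrete form of the hazard rate bound of~\cite{bm,dry}, which also locates a good quantity. It is proved in the Appendix.

\begin{lemma}\label{oneovere}
Let $(h(k))_{k\ge1}$ be non-increasing, summable and log-concave, with $h(1)>0$. Let $r=\sum_jh(j)/h(1)$ and $k=\lfloor r\rfloor$. Then $k\,h(k)\ge e^{-1}\sum_jh(j)$.
\end{lemma}

The lemma does not apply directly to $\sum_tQ(p_t,k)$, which need not be log-concave: for a large increment it resembles a staircase. We instead split the rounds where the typical residual supply overtakes the player's demand, and compare three caps.

\begin{proof}[Proof of Theorem~\ref{upper}]
Write $q_t=Q(p_t,1)$ and $\mu_t=\mu(p_t)$. Rounds with $q_t=0$ come first and contribute nothing to $J$ or $\Omega$. We may therefore discard them and assume $q_0>0$. By (i), $r_t:=\mu_t/q_t\ge1$ is non-decreasing. Extend $J$ to all $k\ge1$ by $J(k)=\sum_tw_t(k)Q(p_t,k)$. For $k>m$ we have $J(k)\le J(m)$, so $J(k)\le J^*$ for every $k$.

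Let $T$ be the first round with $r_T\ge D(p_{T+1})$, and set
\[
C=\sum_{t\ge T}q_t\,w_t(r_T).
\]
Jensen's inequality, conditionally on $\tilde S(p_t)\ge1$, gives $\E w_t(S_t)\le q_tw_t(r_t)$. For $t>T$ we have $D\le r_T\le r_t$ on $[p_t,p_{t+1}]$, so $w_t(r_t)=w_t(r_T)$. Using $w_t(x)\le x\dP$ for $t<T$, we obtain
\begin{equation}\label{split}
\Omega\le\dP\sum_{t<T}\mu_t+C.
\end{equation}

Let $1\le k\le r_T$ and $i\le T\le t$. Concavity gives $w_t(k)\ge(k/r_T)w_t(r_T)$, and (i) gives $Q(p_t,k)\ge q_tQ(p_i,k)/q_i$. Therefore
\begin{equation}\label{late}
\sum_{t\ge T}w_t(k)Q(p_t,k)\ge\frac{C}{r_Tq_i}\,k\,Q(p_i,k).
\end{equation}
Take $i=T$ and $k=\lfloor r_T\rfloor$. Lemma~\ref{oneovere} applies to $Q(p_T,\cdot)$ by (ii), and yields
\begin{equation}\label{first}
C\le eJ^*.
\end{equation}
This proves the theorem if $T=0$. Suppose now that $T\ge1$, and set
\[
A=\dP\sum_{t\le T-2}\mu_t,\qquad B=\dP\,\mu_{T-1},\qquad\rho=\frac{r_{T-1}}{r_T},\qquad\alpha=\frac C{r_Tq_{T-1}}.
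\]
Then $\Omega\le A+B+C$ by \eqref{split}, and $\alpha\mu_{T-1}=\rho C$.

Let $1\le k\le r_{T-1}$. By minimality of $T$ we have $k<D(p_T)$, so $w_t(k)=k\dP$ for $t<T$. With \eqref{late} for $i=T-1$, this gives
\[
J(k)\ge k\Big[\dP\sum_{t<T}Q(p_t,k)+\alpha\,Q(p_{T-1},k)\Big].
\]
Since $Q$ is non-decreasing in $p$, the bracket is at least each of
\begin{align*}
h_1(k)&=(\dP+\alpha)\,Q(p_{T-1},k),\\
h_2(k)&=\int_{p_0}^{p_{T-1}}Q(p,k)\,dp+\alpha\,Q(p_{T-1},k).
\end{align*}
Both sequences are log-concave by (ii). By (i), both satisfy $\sum_kh_i(k)\le r_{T-1}h_i(1)$. So, unless $h_i=0$, the integer provided by Lemma~\ref{oneovere} is at most $r_{T-1}$. In all cases $\sum_kh_i(k)\le eJ^*$. Now $\sum_kh_1(k)=B+\rho C$, and $\sum_kh_2(k)\ge A+\rho C$ because $\mu$ is non-decreasing. Thus
\begin{equation}\label{second}
B+\rho C\le eJ^*,\qquad A+\rho C\le eJ^*.
\end{equation}

If $\rho\ge1/2$, adding these inequalities gives $A+B+C\le2eJ^*$.

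If $\rho<1/2$, note that $\mu_{T-1}/\mu_T=\rho\,q_{T-1}/q_T\le\rho$. The prices are equally spaced, so (iii) gives $\mu_{t-1}/\mu_t\le\rho$ for all $1\le t\le T$. Hence $A+B\le B/(1-\rho)$. By \eqref{second} and then \eqref{first},
\[
A+B+C\le\frac{eJ^*-\rho C}{1-\rho}+C=\frac{eJ^*+(1-2\rho)C}{1-\rho}\le2eJ^* .
\]
The last assertion follows from \eqref{omega} and Proposition~\ref{cap}.
\end{proof}

\section{Probabilistic models}\label{models}
\begin{definition}
In the \emph{exponential model}, the slopes are the first $N$ points of a Poisson process of rate $\lambda$ on $[0,\infty)$. In a \emph{concave i.i.d.\ model}, they are the order statistics of $N$ independent non-negative variables whose common distribution function $F$ is concave on $[0,\infty)$. The \emph{uniform model} is the case of the uniform law on $[0,Z_{\max}]$.
\end{definition}

The uniform and exponential models are those of~\cite[Section~6]{zeroual}, where they are shown to satisfy Assumption~\ref{mpsm}.

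We treat the models together. Let $X(p)$ count the points of the Poisson process, or of the sample, in $[0,p]$. With $c=N-m\ge0$, we take $\tilde S(p)=(X(p)-c)^+$. In the exponential model, put $F(p)=\lambda p$ and let $Y_j$ have the law $\mathrm{Gamma}(j,1)$ on $I=(0,\infty)$. In the i.i.d.\ model, let $Y_j$ have the law $\mathrm{Beta}(j,N+1-j)$ on $I=(0,1)$, for $j\le N$. Then
\[
Q(p,k)=\Prob\big(Y_{c+k}\le F(p)\big),
\]
except that $Q(p,k)=0$ for $k>m$ in the i.i.d.\ model. The density of $Y_j$ has the form $C_j\,\pi(y)\,\vartheta(y)^j$, with the increasing function $\vartheta(y)=y$ or $\vartheta(y)=y/(1-y)$ respectively.

\begin{proposition}\label{check}
The exponential model and all concave i.i.d.\ models satisfy LC.
\end{proposition}

We need a special case of the moment inequalities of~\cite{borell,fgp}, see~\cite[Section~3]{flm}. A short proof is included in the Appendix.

\begin{lemma}\label{moments}
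If $f:I\to[0,\infty)$ is bounded and log-concave, then $h_j=\E f(Y_j)$ satisfies $h_j^2\ge h_{j-1}h_{j+1}$ whenever the three terms are defined.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{check}]
(i) Unless it is identically zero, the ratio $Q(p,k)/Q(p,1)$ is a constant multiple of $\E[\vartheta(Y_{c+1})^{k-1}\mid Y_{c+1}\le F(p)]$. This is non-decreasing in $p$.

(ii) The sequence equals $\E f(Y_{c+k})$, followed by zeros in the i.i.d.\ model, where
\[
f(y)=\Big(\alpha+\alpha'\big(b-\max(b',F^{-1}(y))\big)\Big)\,\one(y\le F(b))
\]
and $F^{-1}(y)=\inf\{p\ge0:F(p)\ge y\}$. Since $F^{-1}$ is convex, $f$ is concave and non-negative on $I\cap(0,F(b)]$, and zero beyond. So $f$ is log-concave and Lemma~\ref{moments} applies.

(iii) We have $\mu=\Psi\circ F$, where $\Psi(0)=0$ and
\[
\Psi'(y)=\Prob(\mathrm{Poisson}(y)\ge c)\quad\text{or}\quad\Psi'(y)=N\,\Prob(\Bin(N-1,y)\ge c).
\]
If $c=0$, then $\Psi'$ is constant. Otherwise it is a multiple of the distribution function of $\mathrm{Gamma}(c,1)$ or $\mathrm{Beta}(c,m)$, whose densities are log-concave. Integration from $0$ preserves log-concavity~\cite{prekopa}, so $\Psi'$ and then $\Psi$ are log-concave. As $\Psi$ is non-decreasing and $F$ is concave, $\mu$ is log-concave.
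\end{proof}

\section{Extremal examples}\label{examples}
In this section $n=3$, so that $c=m$. We write $X_t=X(p_t)$ and $\tilde S_t=(X_t-m)^+$. Each example has two consecutive rounds that contribute equally to $U$. The first offers few items at a large margin, and the second many items at a tiny margin. The eligibility rule forces the player to choose between them, which we express as follows.

Let $\chi(x)=xe^{-x}$, so that $\chi(x)\le\min(x,1/x,1/e)$. Then
\begin{equation}\label{conflict}
\chi(ux)+\chi(x')\le e^{-1}+u^{-1/2}\qquad\text{for }u\ge1\text{ and }0\le x'\le x .
\end{equation}
Indeed, the first term is at most $u^{-1/2}$ if $x\ge u^{-1/2}$, and the second one is otherwise. When bounding the gain against a fixed opponent strategy, it suffices to consider deterministic strategies of the player.

\subsection{Against straightforward bidding}
\begin{theorem}\label{tightV}
In each of the uniform and exponential models, for every $\varepsilon>0$, there is an instance with $U>0$ and $V\le\big(\frac1{2e}+\varepsilon\big)U$.
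\end{theorem}

\begin{proof}
Fix $u\ge2$, and let $\gamma_0=1-1/u$ and $\gamma_1=1-1/u^2$. In the exponential model take $\lambda=m$ and $p_t=\gamma_t$ for $t=0,1$. In the uniform model take $Z_{\max}=1$ and $p_t=\gamma_t/(1+\gamma_t)$ for $t=0,1$. This determines $\dP$. Asymptotics refer to $m\to\infty$.

For $t\in\{0,1\}$ and $j\ge1$, the probability $\Prob(\tilde S_t=j+1)$ equals $\Prob(\tilde S_t=j)$ times
\[
\gamma_t\,\frac m{m+j+1}\qquad\text{or}\qquad\gamma_t\,\frac{(m-j)^+}{m+j+1}
\]
respectively. This factor is at most $\gamma_t$ and tends to $\gamma_t$. With $q_t=\Prob(S_t\ge1)$, it follows that
\begin{equation}\label{geom}
\Prob(\tilde S_t\ge j)\le q_t\gamma_t^{j-1},\qquad
\frac{\Prob(\tilde S_t=j)}{q_t}\to(1-\gamma_t)\gamma_t^{j-1},\qquad
\E S_t\sim\frac{q_t}{1-\gamma_t}.
\end{equation}
The first bound justifies the uses of dominated convergence below.

In both models, given $\tilde S_1=j\ge1$, the variable $X_0$ has law $\Bin(m+j,p_0/p_1)$, where $p_0/p_1<1$ does not depend on $m$. So $\Prob(S_0>0\mid\tilde S_1=j)\to0$ for each $j$, and
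\[
\E S_0\le\E[S_1;S_0>0]=o(\E S_1).
\]
Let $\eta=\E S_0/\E S_1\to0$ and $v(k)=(p_1+\eta\dP)k$. The margins per item are $(1+\eta)\dP$ at round $0$ and $\eta\dP$ at round $1$, and are negative later. With $M=\dP\,\E S_0=\eta\dP\,\E S_1$,
\[
U\ge\dP\,\E S_0+\eta\dP\,\E[S_1;S_0=0]=(2-o(1))M .
\]

Consider a strategy with first bid $k_0$ and second bid $\kappa(X_0)\le k_0$. By \eqref{geom}, its expected gain from round $0$ is at most $(1+o(1))M(1-\gamma_0)k_0\gamma_0^{k_0-1}$. Its expected gain from round $1$ is at most
\[
\eta\dP\sum_{j\ge1}\Prob(\tilde S_1=j)\;\E\big[\kappa(X_0)\one(\kappa(X_0)\le j)\mid\tilde S_1=j\big].
\]
Let $X'$ have law $\Bin(m,p_0/p_1)$. By unimodality, the total variation distance between this law and $\Bin(m+j,p_0/p_1)$ is at most $j\max_i\Prob(X'=i)$, which tends to $0$. The variable inside the $j$-th expectation is at most $j$. Hence, uniformly in $\kappa$, the sum equals $q_1\big(\E[\kappa(X')\gamma_1^{\kappa(X')-1}]+o(1)\big)$.

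Using $(1-\gamma)k\gamma^{k-1}\le\chi((1-\gamma)k)/\gamma$ and then \eqref{conflict}, we get
\[
\frac VM\le\frac1{\gamma_0}\sup_{0\le k\le k_0}\Big[\chi\Big(\frac{k_0}u\Big)+\chi\Big(\frac k{u^2}\Big)\Big]+o(1)\le\frac{e^{-1}+u^{-1/2}}{1-1/u}+o(1).
\]
It remains to take $u$ large, and then $m$ large.
\end{proof}

\subsection{Against a reduction}
The next example adds a preliminary round, in which the SB demand reveals almost everything. The truncation hides this information and misleads the Bellman strategy.

\begin{theorem}\label{tightW}
In each of the uniform and exponential models, for every $\varepsilon\in(0,1)$, there is an instance with $V\ge(1-\varepsilon)U>0$ in which
\[
W\le\sup_sG(s,\xi^*)\le\Big(\frac1{2e}+\varepsilon\Big)V\qquad\text{and}\qquad G(\beta,\xi^*)\le\varepsilon V .
\]
\end{theorem}

\begin{proof}
In the exponential model take $\lambda=1$ and $\omega=\sqrt m$. In the uniform model take $Z_{\max}=2m$ and $\omega=\sqrt{m/2}$. For $u\ge2$ and large $m$, set
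\[
(z_0,z_1,z_2)=(2u^2-u,\ u^2,\ u),\qquad p_t=m-z_t\omega\quad(t=0,1,2),
\]
so that $\dP=(u^2-u)\omega$. The variable $X_0$ has mean $p_0$ and variance asymptotic to $\omega^2$. The increments $X_1-X_0$ and $X_2-X_1$ have mean $\dP$ and variance at most $\dP$. By the central limit theorem, as $m\to\infty$,
\begin{equation}\label{clt}
\big((X_t-m)/\omega\big)_{t\le2}\longrightarrow(Y-z_t)_{t\le2}
\end{equation}
in law, with bounded second moments, where $Y$ is standard normal.

Let $\varphi$ and $\bar\Phi$ be the density and tail function of $Y$, and let $\psi(z)=\E(Y-z)^+$. We use the standard facts $\E[Y;Y>z]=\varphi(z)$ and $\bar\Phi(z+x)\le\bar\Phi(z)e^{-zx}$ for $x,z\ge0$, and $\psi(z)\sim\bar\Phi(z)/z\sim\varphi(z)/z^2$ as $z\to\infty$. Set
\[
\eta=\frac{\psi(z_1)}{\psi(z_2)},\qquad v(k)=(p_2+\eta\dP)k,\qquad M=\omega\dP\,\psi(z_1).
\]
The margin per item at round $t$ is $y_t=(2-t+\eta)\dP$, which is negative for $t\ge3$.

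In this proof, $o(1)$ denotes a quantity $R$ with $\lim_{u\to\infty}\limsup_{m\to\infty}|R|=0$. The numbers $\eta$, $\varphi(z_0)/\psi(z_1)$ and $\varphi(z_1)/\psi(z_2)$ all tend to $0$ as $u\to\infty$. So \eqref{clt} gives
\begin{align}
y_1\E S_1&=(1+o(1))M,& y_2\E S_2&=(1+o(1))M,\label{mainterms}\\
y_0\E[S_2;S_0>0]&=o(M),& y_2\E[S_2;S_1>0]&=o(M).\label{errors}
\end{align}

\emph{First part: $U$ and $V$ are both $(2+o(1))M$.}
By \eqref{mainterms} and \eqref{errors}, $U\le\sum_{t\le2}y_t\E S_t=(2+o(1))M$. For a lower bound on $V$, let the player bid $m$ at round $0$, observe $X_0$ and form the forecasts
\[
\hat S_t=\min\big(m,\lfloor X_0-m+t\dP-\omega^{2/3}\rfloor^+\big),\qquad t=1,2.
\]
At rounds $1$ and $2$ it bids $\hat S_1$ if $\hat S_1>0$, and $\hat S_2$ otherwise. Afterwards it bids $0$. By Chebyshev's inequality, $\hat S_1\le S_1$ and $\hat S_2\le S_2$ with probability tending to $1$ as $m\to\infty$. On that event the gain is at least $y_1\hat S_1+y_2\hat S_2\one(\hat S_1=0)$, and it is never negative. By \eqref{clt} and Fatou's lemma,
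\[
\liminf_{m\to\infty}\frac VM\ge\frac{\psi(z_1)+\eta\,\E[(Y-z_2)^+;Y<z_1]}{\psi(z_1)}\ge2-\frac{\varphi(z_1)}{\psi(z_2)} .
\]

\emph{Second part: all strategies against $\xi^*$.}
Let $k_0\ge k_1\ge k_2$ be the bids of a deterministic strategy $s$ when the opponent has so far always bid $m$. Against $\xi^*$, the player bids $k_1$ at round $1$ if $S_0=0$, and $k_2$ at round $2$ if $S_1=0$, provided these rounds are reached. Hence
\[
G(s,\xi^*)\le y_0\E[S_2;S_0>0]+y_2\E[S_2;S_1>0]+\sum_{t=1}^2y_tk_t\Prob(S_t\ge k_t).
\]
By \eqref{clt}, $x\,\Prob(S_t\ge\omega x)\to x\,\bar\Phi(z_t+x)$ uniformly for $x$ in bounded subsets of $[0,\infty)$. The second moment bound makes the convergence uniform on $[0,\infty)$. Moreover $x\,\bar\Phi(z_t+x)\le\chi(z_tx)\,\bar\Phi(z_t)/z_t$. With \eqref{errors} we obtain, uniformly in $s$,
\begin{equation}\label{blind}
\frac{G(s,\xi^*)}M\le\chi\Big(\frac{u^2k_1}\omega\Big)+\chi\Big(\frac{uk_2}\omega\Big)+o(1).
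\end{equation}
By \eqref{conflict}, $\sup_sG(s,\xi^*)\le(e^{-1}+o(1))M$.

\emph{Third part: the Bellman strategy.}
Now let $k_0,k_1,k_2$ be the bids of $\beta$ along the same history. Fix $L>0$ and let $\ell=\lceil L\omega/u\rceil$. Against SB, a strategy whose first bid is at most $\ell$ gains at most
\[
y_0\E S_0+y_1\E S_1+y_2\E\min(\ell,S_2)=(2-e^{-L}+o(1))M,
\]
because $\psi(u+L/u)/\psi(u)\to e^{-L}$. By the first part, $k_0>\ell$ when $u$ and then $m$ are large. We may also assume $\ell\le\dP/2$.

For $t=1,2$, the bid $k_t$ is optimal for the chain started from $X_{t-1}=m$. Under that condition, $\tilde S_t$ is Poisson or binomial with mean asymptotic to $\dP$. So $S_t\ge\ell$ with conditional probability at least $3/4$ for large $m$. Continuation values are non-negative, so the bid $\min(k_{t-1},\ell)$ is worth at least $\frac34y_t\min(k_{t-1},\ell)$. A bid $k$ is worth at most $y_tk$. Therefore $k_t\ge\frac34\min(k_{t-1},\ell)$, which gives $k_1\ge k_2\ge\ell/2$.

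Using $\chi(x)\le1/x$ in \eqref{blind}, we get $G(\beta,\xi^*)\le(2/L+o(1))M$. The theorem follows from the three parts by taking $L$, then $u$, then $m$ large.
\end{proof}

Theorem~\ref{upper}, Proposition~\ref{check} and the two examples give our main result.

\begin{corollary}\label{main}
In each of the uniform and exponential models, the infima of $W/U$, $V/U$ and $W/V$ over all instances with $U>0$ are equal to $1/(2e)$. The infimum of $G(\beta,\xi^*)/V$ is $0$.
\end{corollary}

\section{Conclusion}
The Bellman strategy reads the opponent's bids as evidence about its valuation, so an opponent who bids less can mislead it. A capped SB-player draws no such inference, and attains the best worst-case guarantee: $1/H_m$ under the hypotheses of~\cite{zeroual}, and $1/(2e)$ over all sizes in its two models. The best cap is found by maximizing $J$, which requires only the law of the residual supply at each price.

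These results have limits. The examples of Section~\ref{examples} use many items and rare events, so they are compatible with the simulations of~\cite{zeroual}. For the French value $m=11$, the bound $H_{11}\approx3.02$ is better than $2e\approx5.44$, and we have not determined the exact constant of either model for fixed $m$. As in~\cite{zeroual}, a reduction may require coordination among competitors and need not be profitable for them. Finally, we do not know whether $W\ge U/(2e)$ persists for independent slopes with arbitrary laws.

\section{Appendix}
\subsection{Proof of Lemma~\ref{oneovere}}
Normalize $h(1)=1$. Then $h(k)>0$, since otherwise $r\le k-1$. If $h(k)=1$, the claim follows from $r<k+1\le2k$.

Otherwise $k\ge2$. Let $b=-\ln h(k)>0$ and $\theta=\ln(h(k-1)/h(k))$. Convexity of $-\ln h$ gives $\theta\ge b/(k-1)$ and $h(j)\le\min(1,e^{-b-\theta(j-k)})$ for all $j$. Hence
\[
r-1\le\int_1^\infty\min\big(1,e^{-b-\theta(y-k)}\big)\,dy=k-1+\frac{1-b}\theta .
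\]
As $r\ge k$, this forces $b\le1$. The bound on $\theta$ then gives $r-1\le(k-1)/b$. Since $r-1\le k$,
\[
1-b\ge\frac{r-k}{r-1}\ge\frac{r-k}k\ge\ln\frac rk ,
\]
that is, $k\,h(k)\ge r/e$.\qed

\subsection{Proof of Lemma~\ref{moments}}
By monotone convergence, we may assume that $f$ vanishes near the right end of $I$. We may also assume that $f$ is not almost everywhere zero, so that all $h_i$ are positive. Let $\gamma=h_j/h_{j-1}$ and
\[
g(y)=e^{-(1/\gamma-1)y}\qquad\text{or}\qquad g(y)=\big(1+(1/\gamma-1)y\big)^{-(N+1)}
\]
in the Gamma and Beta cases respectively. The function $g$ is log-convex, and $\E g(Y_i)=\gamma^i$ for all $i$. In the Beta case this follows from the substitution $x=y/(1-y)$.

Choose $A>0$ with $A\gamma^j=h_j$. Then
\[
\int_I(f-Ag)\,\vartheta^i\,\pi\,dy=0\qquad\text{for }i=j-1,\ j.
\]
Since $\ln f-\ln g$ is concave, the set $\{f>Ag\}$ is an interval, possibly empty, and it stays away from the right end of $I$. So there are finite numbers $\vartheta_1\le\vartheta_2$ with $(f-Ag)(\vartheta-\vartheta_1)(\vartheta-\vartheta_2)\le0$ on $I$. Integrating against $\vartheta^{j-1}\pi$ gives $\int_I(f-Ag)\vartheta^{j+1}\pi\,dy\le0$. Thus $h_{j+1}\le A\gamma^{j+1}=h_j^2/h_{j-1}$.\qed

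\end{document}
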